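# An Incoherent Dictionary Update without Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incoherent dictionary learning methods usually penalize the frame potential $\|D^\top D-I\|_F^2$ or constrain the mutual coherence directly. The first choice does not control the coherence, and we show that the second can have very poor local minima. We construct a polynomial penalty with neither defect. Consider $m$ unit atoms in $\mathbb R^n$, a target coherence $\mu$ and an accuracy $\varepsilon$, with $n\ge 10^5\varepsilon^{-2}\mu^{-2}\ln(2+m\mu^2)$. Fix arbitrary data and codes, and weight the penalty by an explicit measure of their energy. Then every local minimizer of the penalized dictionary update has coherence at most $\mu$. Its squared error exceeds that of the best dictionary of coherence at most $\mu$ by no more than $\varepsilon$ times the energy. For fixed $\varepsilon$ and $2n\le m=O(n)$, this reaches a constant multiple of the Welch bound. For codes with at most $1/(30\mu)$ nonzero entries per signal, we also obtain an alternating algorithm that converges from every initial dictionary. Its limit is incoherent and is approximately globally optimal in the dictionary and in the codes separately.

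**Keywords:** mutual coherence, dictionary learning, frame potential, non-convex optimization

## 1 Introduction

Sparse coding approximates each column of a data matrix $Y\in\mathbb R^{n\times N}$ using a few unit vectors, called atoms, from a dictionary $D=(d_1,\dots,d_m)$. The standard guarantees for computing the codes depend on the *mutual coherence*

$$\mu(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|. \tag{1}$$

For example, orthogonal matching pursuit recovers every $k$-sparse code when $\mu(D)<1/(2k-1)$ [23]. To favor such dictionaries, Bao, Quan and Ji [5] studied the model

$$\min_{D,C}\ \tfrac12\|Y-DC\|_F^2+\lambda\|C\|_0+\tfrac\alpha2\|D^\top D-I\|_F^2 \tag{2}$$

with unit atoms and bounded codes. They proved that the whole sequence produced by an alternating proximal scheme converges to a critical point.

Their theorem leaves two questions open. Is the limit incoherent? Does it fit the data as well as an incoherent dictionary can? Both questions already arise when the codes are fixed, in the *dictionary update*

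$$\min_D\ \|Y-DC\|_F^2\quad\text{s.t.}\quad \|d_i\|_2=1\ \ (1\le i\le m),\qquad \mu(D)\le\mu. \tag{3}$$

This problem is non-convex, and even finding a feasible point is a line packing problem. We show that local search with a suitable penalty solves it up to a small additive error whenever

$$n\ \ge\ 10^5\,\varepsilon^{-2}\mu^{-2}\ln(2+m\mu^2), \tag{4}$$

where $\varepsilon$ is the accuracy. No generative model for the data is assumed.

### 1.1 Motivation and Main Contributions

**Motivation** *A penalty that controls the coherence.* Benedetto and Fickus [7] proved that, for $m\ge n$, every local minimizer of the frame potential is a tight frame. However, a tight frame can contain the same atom twice. One would like a counterpart of their theorem in which local minimality forces small mutual coherence.

*A stationary point that is close to optimal.* Imposing the constraint in (3) guarantees incoherence, but it can trap a local method. We exhibit instances with optimal value zero that have a local minimizer of value at least $\frac12\|Y\|_F^2$. They occur for fixed $\mu$ and also for $\mu$ of order $n^{-1/2}$.

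*A convergence theorem that describes the limit.* Whole-sequence convergence is more useful if the limit has both of the above properties and a computable test says when to stop.

**Main Contributions** We replace the frame potential by an explicit polynomial $\Phi$ in the inner products of the atoms. Under (4), we prove the following.

1. For any fixed $Y$ and $C$, and a suitable penalty weight, every local minimizer of the penalized update is feasible for (3). It is also globally optimal up to $\varepsilon$ times the energy of $(Y,C)$ defined in (8). Approximate second-order stationarity suffices (Theorem 1).
2. Without a data term, and for $m\ge2n$, every local minimizer of $\Phi$ with suitable parameters has coherence $O(\sqrt{\ln(1+m/n)/n})$ (Corollary 1). At bounded redundancy, this is optimal up to a constant factor.
3. For sparsity $k\le1/(30\mu)$, an alternating algorithm converges from every initial dictionary. The guarantees of item 1 hold at the limit and at all but polynomially many iterations. The limiting codes are optimal for the limiting dictionary within a factor $1+48k\mu$ (Theorem 2).

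We do not claim global optimality jointly in $(D,C)$. The constants are large and have not been optimized.

### 1.2 Related Work

**Incoherent Dictionary Learning Methods** Penalties of the type in (2) appear in [19, 21, 5]. Livezey, Bujan and Sommer [14] observed that the frame potential has global minimizers of coherence one and proposed higher-order costs; see [11] for $p$-frame potentials. Other methods decorrelate the dictionary after updating it [17, 6], or design frames through a sequence of convex problems [20]. To our knowledge, none of these methods has a guarantee relative to the global optimum of (3).

**Landscapes of Low-Rank Problems** Problem (3) is a semidefinite program with a rank restriction. General results excluding spurious minima concern equality constraints and need the squared rank to be comparable to their number [9]. Here there are about $m^2$ inequality constraints.

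The closest earlier result is due to Mei, Misiakiewicz, Montanari and Oliveira [18]. They bound the suboptimality of local optima of a *linear* function of the Gram matrix of unit vectors. We borrow their idea of testing the Hessian along a random image of a competing solution. The additional difficulty here is the large curvature of a penalty that controls every pair of atoms.

**Dimension Reduction and Discrepancy** One could solve the semidefinite relaxation of (3) and project its solution at random. The usual union bound then needs $n$ of order $\mu^{-2}\ln m$, and so misses the Welch scale by a factor $\sqrt{\ln m}$. Tsikouras, Caramanis and Tzamos [24] obtain the classical Johnson–Lindenstrauss guarantee from second-order stationary points of an objective defined on Gaussian distributions.

The sharper quantity $\mu^{-2}\ln(2+m\mu^2)$ appears in [12, 3]. We claim no novelty for the mere existence of incoherent dictionaries in this dimension. The idea of removing a logarithm by moving orthogonally to a few dangerous constraints comes from discrepancy theory [22, 16].

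## 2 Incoherent Dictionary Learning Algorithm

Let $\mathcal D$ be the set of $n\times m$ matrices with unit columns, where $m\ge2$. Matrix inner products are Frobenius inner products. We write $\circ$ for the entrywise product, $J$ for the all-ones matrix, and $K\succeq0$ when $K$ is positive semidefinite.

A matrix $V$ is *tangent* at $D\in\mathcal D$ if $\langle v_i,d_i\rangle=0$ for all $i$. Let $\mathcal R_D(V)$ be obtained by normalizing the columns of $D+V$. For smooth $F$, define the tangent matrix $\operatorname{grad}F$ and the quadratic form $\operatorname{Hess}F$ by

$$F(\mathcal R_D(tV))=F(D)+t\langle\operatorname{grad}F,V\rangle+\tfrac{t^2}2\operatorname{Hess}F[V]+O(t^3).$$

We measure stationarity by

$$g=\|\operatorname{grad}F\|_F,\qquad \chi=\max\Big\{0,\ -\min_{V\text{ tangent},\ \|V\|_F=1}\operatorname{Hess}F[V]\Big\}.$$

### 2.1 Problem Formulation

Fix $0<\mu<1$ and $0<\varepsilon\le1$, and set

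$$\Lambda=2+m\mu^2,\quad s=\lceil\mu^{-2}\rceil,\quad q=1+\lceil\log_2s\rceil,\quad p=2\lceil6\varepsilon^{-1}\ln\Lambda\rceil,\quad P=pq. \tag{5}$$

For $i\ne j$, write $x_{ij}=\langle d_i,d_j\rangle/\mu$. The proposed penalty is

$$\Phi(D)=\sum_{i\ne j}x_{ij}^{P}+\sum_i r_i^{\,q},\qquad r_i=\frac1s\sum_{j\ne i}x_{ij}^{\,p}, \tag{6}$$

where the first sum runs over ordered pairs. For $p=2$ and $q=1$, this formula would give a multiple of the penalty in (2).

The two sums have different roles. The first is steep enough to control every inner product. The second dominates the first's curvature outside at most $4s$ neighbors of each atom. Since $4s$ is much smaller than $n$, each atom has room to move orthogonally to those neighbors.

For fixed codes, the penalized dictionary update is

$$\min_{D\in\mathcal D}\ F_C(D):=\tfrac12\|Y-DC\|_F^2+\frac{\alpha}{P}\Phi(D). \tag{7}$$

The natural size of $\alpha$ is the *energy*

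$$\mathcal E(Y,C)=\|Y\|_F^2+\|C\|_F^2+\mu\sum_{i\ne j}|(CC^\top)_{ij}|. \tag{8}$$

Let $\mathcal C$ be the set of $m\times N$ matrices with at most $k$ nonzero entries per column. For $C\in\mathcal C$, the Cauchy–Schwarz inequality gives $\mathcal E(Y,C)\le\|Y\|_F^2+(1+k\mu)\|C\|_F^2$. The full learning model is

$$\min_{C\in\mathcal C,\ D\in\mathcal D}\ H(C,D):=F_C(D)+\lambda\|C\|_0. \tag{9}$$

### 2.2 An Alternating Algorithm with Curvature Steps

For the algorithm, we scale the data and choose the parameters so that

$$\|Y\|_F=1,\qquad \alpha=10,\qquad \lambda>0,\qquad 1\le k\le\frac1{30\mu}. \tag{10}$$

Put $\kappa=3k\mu\le1/10$.

**Sparse Code Estimator** Given $(C,D)$, choose

$$C^+\in\operatorname*{arg\,min}_{C'\in\mathcal C}\ \frac{1+\kappa}2\Big\|C'-C-\frac{D^\top(Y-DC)}{1+\kappa}\Big\|_F^2+\lambda\|C'\|_0. \tag{11}$$

This is a hard thresholding step [8]. In each column of $C+D^\top(Y-DC)/(1+\kappa)$, it keeps the $k$ largest entries in modulus and then discards those below $\sqrt{2\lambda/(1+\kappa)}$.

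**Dictionary Update** Let $t_0=\mu/(20P)$, $b_0=100\,m\,t_0^{-4}$ and $b=b_0(1+\Phi(D))$. We use two kinds of steps for $F_C$:

- The *gradient step* is $D^+=\mathcal R_D(-\operatorname{grad}F_C/b)$.
- The *curvature step*, available when $\chi>0$, is $D^+=\mathcal R_D(\chi V/b)$. Here $V$ is a unit tangent matrix with $\operatorname{Hess}F_C[V]=-\chi$ and $\langle\operatorname{grad}F_C,V\rangle\le0$.

---

**Algorithm 1** Incoherent dictionary learning via (9).

**Input:** Data $Y$ and any $D\in\mathcal D$.

1. Set $C^{(0)}=0$. While $\Phi(D)>1$, take a curvature step for $F_0$. Call the result $D^{(0)}$.
2. For $t=0,1,2,\dots$:
   - (a) Compute $C^{(t+1)}$ from $(C^{(t)},D^{(t)})$ by (11), and put $\sigma_t=\|C^{(t+1)}-C^{(t)}\|_F$.
   - (b) Compute $g_t$ and $\chi_t$ for $F_{C^{(t+1)}}$ at $D^{(t)}$.
   - (c) Obtain $D^{(t+1)}$ by a curvature step if $\chi_t^2>g_t+\sigma_t$, and by a gradient step otherwise.

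---

## 3 Landscape and Convergence Analysis

**Definition 1.** *A point $D\in\mathcal D$ is $\zeta$-stable for $F_C$ if $g\le\zeta$ and $\chi\le\zeta$.*

Every local minimizer is $\zeta$-stable for all $\zeta\ge0$.

**Theorem 1.** *[Landscape Property] Assume (4). Let $Y$ and $C$ be arbitrary, and let $\alpha>0$ satisfy $\alpha\ge\mathcal E(Y,C)$. If $D$ is $\zeta$-stable for $F_C$ with $\zeta=\varepsilon\alpha/(100m)$, then*

$$\mu(D)\le\mu\qquad\text{and}\qquad\|Y-DC\|_F^2\le\|Y-AC\|_F^2+\varepsilon\alpha \tag{12}$$

*for every matrix $A$ with $m$ unit columns and $\mu(A)\le\mu$. The matrix $A$ may have more than $n$ rows, in which case $Y$ is padded with zeros.*

*Proof.* See Appendix A.

**Corollary 1.** *Let $m\ge2n$, $\varepsilon=1$ and $\mu=2000\sqrt{\ln(1+m/n)/n}$, and suppose $\mu<1$. Every local minimizer of $\Phi$ on $\mathcal D$ has coherence at most $\mu$. This is at most $3000\sqrt{\ln(1+m/n)}$ times the smallest coherence attainable in $\mathcal D$.*

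*Proof.* Put $l=\ln(1+m/n)\ge1$. Then $\Lambda\le4\cdot10^6(1+m/n)^2$, so $\ln\Lambda\le18l$. Since $n\mu^2=4\cdot10^6l$, condition (4) holds. Apply Theorem 1 with $Y=0$, $C=0$ and $\alpha=1$. The last claim follows from the Welch bound [25], which gives $\mu(D)^2\ge\frac{m-n}{n(m-1)}\ge\frac1{2n}$ for all $D\in\mathcal D$. ∎

*Remark 1.* For fixed $\varepsilon$, condition (4) is close to necessary even for (3) to be feasible. When $2n\le m=O(n)$, it is necessary up to a constant factor by the Welch bound. For $m^{-1/2}\le\mu<1/4$, feasibility requires $n=\Omega(\mu^{-2}\ln m/\ln(1/\mu))$ [2], so the gap is at most of order $\ln(1/\mu)$.

**Theorem 2.** *[Convergence Property] Assume (4) and (10). For every initial dictionary, Algorithm 1, run in exact arithmetic, has the following properties.*

*(i) Step 1 ends after $\operatorname{poly}(m,1/\mu,1/\varepsilon)$ steps, and the whole sequence $(C^{(t)},D^{(t)})$ converges to a limit $(C^*,D^*)$.*

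*(ii) The pair $(C^*,D^*)$ satisfies (12), with $\varepsilon\alpha=10\varepsilon$. So does $(C^{(t+1)},D^{(t)})$ for all but $\operatorname{poly}(m,1/\mu,1/\varepsilon)$ values of $t$.*

*(iii) With $f(C)=\frac12\|Y-D^*C\|_F^2+\lambda\|C\|_0$, we have $f(C^*)\le(1+48k\mu)\min_{C\in\mathcal C}f(C)$.*

*Proof.* See Appendix B.

*Remark 2.* The test $\max(g_t,\chi_t)\le\varepsilon/(10m)$ certifies (12) for $(C^{(t+1)},D^{(t)})$. The proof shows that it is met within polynomially many iterations, so it can serve as a stopping rule.

## 4 Examples

The following examples show that Theorem 1 fails for the two usual models.

### 4.1 The Frame Potential

Take $m=2n$, $C=I$ and $Y=D=(I_n,I_n)$. The fitting error is zero, and $D$ minimizes the frame potential because it is tight. Hence $D$ is a global minimizer of the dictionary subproblem of (2) for every $\alpha\ge0$, although $\mu(D)=1$. This is the degeneracy noted in [14].

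### 4.2 The Exact Constraint

The next example uses classical equiangular configurations [13] and a stress argument of the kind used for spherical codes [10].

**Proposition 1.** *Let $a,l\ge2$ be integers, and put $\mu=1/(2a-1)$, $m=al$ and $n=m-l+1$. Suppose $\lfloor n/8\rfloor\ge10^5\mu^{-2}\ln(2+m\mu^2)$. There is $Y\in\mathcal D$ such that (3), with $C=I$, has optimal value zero and a local minimizer of value at least $m/2$. This point is also a local minimizer of $\mu(\cdot)$ on $\mathcal D$.*

Since $m\le2n$, the hypothesis holds as soon as $n\mu^2$ exceeds an absolute constant.

*Proof.* Let $E$ be block diagonal with $l$ all-ones blocks of size $a$, and put

$$G_0=(1+\mu)I+\mu J-2\mu E.$$

Its diagonal entries are one. Its other entries are $-\mu$ within blocks and $\mu$ between blocks. Its nonzero eigenvalues are $\mu m$, once, and $1+\mu$, $n-1$ times. Thus $\mathcal O=\{D\in\mathcal D:D^\top D=G_0\}$ is nonempty and compact. The orthogonal projection onto $\ker G_0$ is $\Omega=E/a-J/m$.

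Let $G_0+X$ be the Gram matrix of a feasible dictionary. Then $X$ has zero diagonal, is nonnegative within blocks, and is nonpositive between blocks. Therefore $\langle\Omega,X\rangle\ge\|X\|_F/m$.

Write matrices in blocks according to $\operatorname{range}G_0\oplus\ker G_0$. For small $X$, the condition $\operatorname{rank}(G_0+X)\le n$ gives

$$X_{22}=X_{21}\big((G_0)_{11}+X_{11}\big)^{-1}X_{12}.$$

Hence $\langle\Omega,X\rangle=\operatorname{tr}X_{22}=O(\|X\|_F^2)$, which forces $X=0$ when $X$ is small. Every feasible dictionary sufficiently near $\mathcal O$ therefore lies in $\mathcal O$. Consequently, a minimizer of $\|Y-D\|_F^2$ over $\mathcal O$ is a local minimizer of both (3) and $\mu(\cdot)$.

Theorem 1 with zero data, in dimension $\lfloor n/8\rfloor$, supplies a feasible $Y$ supported on the first $\lfloor n/8\rfloor$ rows. The optimal value for this $Y$ is zero. For $D\in\mathcal O$, the eigenvalues above show that these rows of $D$ have total squared norm at most $\mu m+(1+\mu)n/8\le m/2$. Thus $\|Y-D\|_F^2\ge(2-\sqrt2)m>m/2$. ∎

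## 5 Summary and Conclusions

Under condition (4), the penalty (6) makes every local minimizer of the dictionary update incoherent and globally optimal up to a small additive error. For $k\le1/(30\mu)$, it also yields a convergent learning algorithm whose limit has these properties. It remains open whether the additive error can be made relative, and whether the Welch scale can be reached in this way when $m/n\to1$.

## Appendix A

This appendix proves Theorem 1 through four lemmas. We assume (4) and $\alpha\ge\mathcal E(Y,C)$ throughout. The definitions (5) give

$$2\le q\le s\le2^{q-1},\qquad(q-1)\mu\le2,\qquad10\le p\le15\varepsilon^{-1}\ln\Lambda. \tag{13}$$

For the middle inequality, note that $q-1=\lceil2\log_2(1/\mu)\rceil$ and $\log_2u\le u-\frac12$ for $u\ge1$. Since $4s+2\le10\mu^{-2}$, condition (4) yields

$$\delta:=\frac{4s+2}{n}\ \le\ \theta:=\frac p{n\mu^2}\ \le\ 1.5\cdot10^{-4}\varepsilon. \tag{14}$$

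We also regard $\Phi$ as a function of the array $x=(x_{ij})_{i\ne j}$. The function $\Phi^{1/P}$ is the $\ell_P$ norm of the list consisting of all $|x_{ij}|$ and all $r_i^{1/p}$. It is therefore a norm, increasing in each $|x_{ij}|$, and $\Phi$ is convex. Define

$$w_{ij}=2x_{ij}^{P-p}+\frac{r_i^{q-1}+r_j^{q-1}}s,\qquad U=\sum_{i\ne j}w_{ij}x_{ij}^{p-2}.$$

For a symmetric array, $\sum_{i\ne j}w_{ij}x_{ij}^p=2\Phi$.

**Lemma 1.** *The following hold for $m$ unit atoms in any dimension.*

*(a) $2(\mu(D)/\mu)^P\le\Phi(D)$.*

*(b) If all $|x_{ij}|\le1-\varepsilon/4$, then $\Phi\le1$. This part holds for every array $x$.*

*(c) $U\le16\Phi+8$.*

*Proof.* Part (a) follows from the first sum in (6).

For (b), note that $m/s\le\Lambda$ and $m\le\Lambda2^{q-1}\le\Lambda^q$. If $0\le u\le1-\varepsilon/4$, then $u^p\le\Lambda^{-3}$, so

$$m^2u^P+m(mu^p/s)^q\le2\Lambda^{-q}\le1. \tag{15}$$

The left side bounds $\Phi$ when all $|x_{ij}|\le u$.

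For (c), use $y^{a-2}\le4(y^a+2^{-a})$, valid for real $y$ and even $a\ge2$. With $\tau=m2^{-p}/s$, it gives

$$U\le8\sum_{i\ne j}x_{ij}^P+8m^22^{-P}+8\sum_ir_i^{q-1}(r_i+\tau).$$

Now apply $r_i^{q-1}\tau\le r_i^q+\tau^q$ and (15) with $u=1/2$. ∎

We next compute the derivatives of $F_C$ at an arbitrary $D\in\mathcal D$. Let $G=D^\top D$, and define the symmetric matrix $W$ by

$$W_{ii}=0,\qquad W_{ij}=\frac\alpha\mu w_{ij}x_{ij}^{p-1}\quad(i\ne j).$$

The derivative of $\frac\alpha P\Phi$ along a symmetric change $\dot G$ is $\frac12\langle W,\dot G\rangle$, and $\langle W,G\rangle=2\alpha\Phi$. The Euclidean gradient is $\nabla F_C=D(CC^\top+W)-YC^\top$.

Let $L$ be diagonal with $L_{ii}=-\langle d_i,\nabla_{d_i}F_C\rangle$, and put $S=CC^\top+W+L$. The $i$th column of $\mathcal R_D(tV)$ has second derivative $-\|v_i\|^2d_i$ at $t=0$. It follows that

$$\operatorname{grad}F_C=DS-YC^\top,\qquad\operatorname{Hess}F_C[V]=\langle S,V^\top V\rangle+\alpha(Q_1+Q_2). \tag{16}$$

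Here $\xi_{ij}=(\langle d_i,v_j\rangle+\langle d_j,v_i\rangle)/\mu$, and

$$Q_1=\sum_{i\ne j}\beta_{ij}\xi_{ij}^2,\qquad \beta_{ij}=(P-1)x_{ij}^{P-2}+(p-1)\frac{r_i^{q-1}+r_j^{q-1}}{2s}x_{ij}^{p-2},$$

$$Q_2=\frac{p(q-1)}{s^2}\sum_ir_i^{q-2}\Big(\sum_{j\ne i}x_{ij}^{p-1}\xi_{ij}\Big)^2.$$

Both $Q_1$ and $Q_2$ are nonnegative. We also have

$$\operatorname{tr}S=\|C\|_F^2+\langle Y-DC,DC\rangle-2\alpha\Phi\le\|C\|_F^2+\tfrac14\|Y\|_F^2-2\alpha\Phi. \tag{17}$$

Put $\hat S=S+\chi I$. Call $K\succeq0$ *admissible* if $K_{ii}=1$ and $|K_{ij}|\le\mu$ for $i\ne j$.

**Lemma 2.** *At every $D\in\mathcal D$ there are matrices $Z,M\succeq0$, with $Z_{ii}=\delta/(1-\delta)$, such that*

$$\hat S\circ(J+Z)+M\succeq0 \tag{18}$$

*and $\langle M,K\rangle\le10\alpha\theta U$ for every admissible $K$.*

*Proof.* Let $\mathcal N_j=\{i\ne j:x_{ij}^p>r_j/4\}$. By the definition of $r_j$, we have $|\mathcal N_j|\le4s$. Choose an orthogonal projection $\Pi_j$ on $\mathbb R^n$ whose kernel has dimension exactly $4s+2$ and contains

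$$d_j,\qquad d_i\ \ (i\in\mathcal N_j),\qquad\sum_{i\ne j}x_{ij}^{p-1}d_i.$$

Define

$$Z_{ij}=\frac{\langle\Pi_i-(1-\delta)I,\ \Pi_j-(1-\delta)I\rangle}{n(1-\delta)^2}.$$

This is a Gram matrix with the stated diagonal, and $\operatorname{tr}(\Pi_i\Pi_j)=n(1-\delta)^2(1+Z_{ij})$.

For $h\in\mathbb R^m$ and a standard Gaussian vector $\gamma\in\mathbb R^n$, take the tangent matrix with columns $v_j=h_j\Pi_j\gamma$. Define $M\succeq0$ by

$$h^\top Mh=\frac{\alpha\,\mathbb E_\gamma(Q_1+Q_2)}{n(1-\delta)^2}.$$

Taking expectations in $\operatorname{Hess}F_C[V]+\chi\|V\|_F^2\ge0$ proves (18).

To bound $\langle M,K\rangle$, let $h$ be random and independent of $\gamma$, with $\mathbb Ehh^\top=K$. Put $a_{ij}=\langle d_i,v_j\rangle$. Then $a_{ij}=0$ for $i\in\mathcal N_j$, and

$$\mathbb E\,a_{ij}a_{il}=K_{jl}\,d_i^\top\Pi_j\Pi_ld_i.$$

This has modulus at most $1$ if $j=l$, and at most $\mu$ otherwise.

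*The term $Q_1$.* If $i\notin\mathcal N_j$, then (13) gives

$$q\,x_{ij}^{P-p}\le q\,4^{1-q}r_j^{q-1}\le r_j^{q-1}/s\le w_{ij}.$$

For these pairs, $\beta_{ij}\le\frac32p\,w_{ij}x_{ij}^{p-2}$. By symmetry of $\beta$, we have $Q_1\le4\mu^{-2}\sum_{i\ne j}\beta_{ij}a_{ij}^2$. Hence $\mathbb EQ_1\le6pU/\mu^2$.

*The term $Q_2$.* The choice of $\Pi_i$ gives $\sum_{j\ne i}x_{ij}^{p-1}a_{ji}=0$. Therefore

$$\begin{aligned}
\mu^2\,\mathbb E\Big(\sum_{j\ne i}x_{ij}^{p-1}\xi_{ij}\Big)^2
&\le\sum_{j\ne i:\ i\notin\mathcal N_j}x_{ij}^{2p-2}+\mu\Big(\sum_{j\ne i}|x_{ij}|^{p-1}\Big)^2\\
&\le\sum_{j\ne i}x_{ij}^{p-2}\Big(\frac{r_j}4+\mu sr_i\Big),
\end{aligned}$$

where the last step uses the definition of $\mathcal N_j$ and Cauchy–Schwarz. Both $r_i^{q-2}r_j$ and $r_i^{q-1}$ are at most $sw_{ij}$. By (13),

$$\mathbb EQ_2\le\frac p{\mu^2}\Big(\frac{q-1}{4s}+(q-1)\mu\Big)U\le\frac{9p}{4\mu^2}U.$$

Adding the two bounds gives $\langle M,K\rangle\le\frac{33}4(1-\delta)^{-2}\alpha\theta U\le10\alpha\theta U$. ∎

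**Lemma 3.** *At every $D\in\mathcal D$, we have $1.9\,\alpha\Phi(D)\le1.1\,\alpha+m\chi$.*

*Proof.* The identity matrix is admissible. Taking the trace in (18), and using that $1+Z_{ii}$ is a constant at least one, gives

$$\operatorname{tr}S+m\chi\ge-\operatorname{tr}M\ge-10\alpha\theta(16\Phi+8).$$

By (17), $\operatorname{tr}S\le\alpha-2\alpha\Phi$. Now use (14). ∎

For global optimality, we must remove the factor $J+Z$ from (18). An entrywise estimate is not enough, because the atoms of two different incoherent dictionaries can be strongly correlated with each other. The next lemma avoids estimating these cross terms.

**Lemma 4.** *Suppose $\Phi(D)\le1$ and $m\chi\le\alpha/100$. If $0\preceq K\preceq4\bar G$ for an admissible $\bar G$, then $\langle\hat S,K\rangle\ge-1100\,\theta\alpha$.*

*Proof.* Let $T\succeq0$ be the matrix in (18). Using entrywise powers, with $Z^{\circ0}=J$, define

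$$Z_e=\sum_{l\ge0}Z^{\circ2l},\qquad Z_o=\sum_{l\ge0}Z^{\circ(2l+1)},\qquad R=\sum_{l\ge1}Z^{\circ l}.$$

The series converge because $|Z_{ij}|\le\delta/(1-\delta)<1$. Their sums are positive semidefinite by the Schur product theorem, and

$$(J+Z)\circ(Z_e-Z_o)=J,\qquad(J+Z)\circ Z_o=R,\qquad Z_e+Z_o=J+R.$$

In particular, $\hat S=(T-M)\circ(Z_e-Z_o)$. We discard two nonnegative terms and then use $K\preceq4\bar G$:

$$\begin{aligned}
-\langle\hat S,K\rangle
&\le\langle T\circ Z_o+M\circ Z_e,\ K\rangle\\
&\le4\langle T\circ Z_o+M\circ Z_e,\ \bar G\rangle\\
&=4\langle\hat S,\bar G\circ R\rangle+4\langle M,\bar G\circ(J+R)\rangle.
\end{aligned}\tag{19}$$

Every diagonal entry of $R$ equals $\rho:=\delta/(1-2\delta)\le2\theta$, and $|R_{ij}|\le\rho$. Also $U\le24$ by Lemma 1. The matrix $\bar G\circ(J+R)/(1+\rho)$ is admissible, so Lemma 2 gives

$$\langle M,\bar G\circ(J+R)\rangle\le240(1+\rho)\theta\alpha.$$

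By Cauchy–Schwarz,

$$\mu\sum_{i\ne j}|W_{ij}|=\alpha\sum_{i\ne j}w_{ij}|x_{ij}|^{p-1}\le\alpha\sqrt{2\Phi U}\le\sqrt{48}\,\alpha.$$

Together with (8) and (17), this yields

$$\langle\hat S,\bar G\circ R\rangle\le\rho\Big(\operatorname{tr}\hat S+\mu\sum_{i\ne j}|S_{ij}|\Big)\le\rho\,(1.01+\sqrt{48})\,\alpha\le16\theta\alpha.$$

Substituting in (19) bounds $-\langle\hat S,K\rangle$ by $(64+960(1+\rho))\theta\alpha\le1100\,\theta\alpha$. ∎

**Proof of Theorem 1.** Since $m\chi\le\alpha/100$, Lemma 3 gives $\Phi(D)\le1$. Lemma 1(a) then gives $\mu(D)\le\mu$.

Given a competitor $A$, put $\eta=\varepsilon/4$ and

$$B=\begin{pmatrix}\sqrt{1-\eta}\,A\\ \sqrt\eta\,I_m\end{pmatrix},\qquad G'=B^\top B.$$

Pad $Y$ and $D$ with zero rows to match $B$. The columns of $B$ are unit vectors and $\mu(B)\le(1-\eta)\mu$, so $\Phi(B)\le1$ by Lemma 1(b). Convexity of the squared norm and $1-\sqrt{1-\eta}\le\eta$ give

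$$\|Y-BC\|_F^2\le\|Y-AC\|_F^2+\eta\|Y\|_F^2+\eta\|C\|_F^2\le\|Y-AC\|_F^2+\varepsilon\alpha/4. \tag{20}$$

Let $K=(B-D)^\top(B-D)$. The matrix $\bar G=(G+G')/2$ is admissible, and

$$4\bar G-K=(B+D)^\top(B+D)\succeq0.$$

Hence Lemma 4 applies to $K$. Since $G'-G$ has zero diagonal, expanding the squares and using (16) gives

$$\|Y-BC\|_F^2-\|Y-DC\|_F^2+\langle W,G'-G\rangle=\langle S,K\rangle+2\langle\operatorname{grad}F_C,B-D\rangle.$$

As $\operatorname{tr}K=\|B-D\|_F^2\le4m$, the right side is at least $\langle\hat S,K\rangle-8m\zeta$. By convexity of $\Phi$ in $x$,

$$\langle W,G'-G\rangle\le\frac{2\alpha}P\big(\Phi(B)-\Phi(D)\big)\le\frac\alpha p\le\frac{\varepsilon\alpha}8.$$

Combining these estimates with (14), (20) and Lemma 4, we obtain

$$\|Y-DC\|_F^2-\|Y-AC\|_F^2\le(0.25+0.125+0.08+0.165)\,\varepsilon\alpha<\varepsilon\alpha.\qquad∎$$

## Appendix B

This appendix proves Theorem 2. The finite-length argument adapts the method of [1, 4] to curvature steps. We use the following form of the Łojasiewicz inequality, which follows from the local form by compactness.

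**Theorem 3.** *([15]) Let $h$ be real analytic on a real analytic submanifold of Euclidean space. Fix a compact subset $\mathcal K$ of the manifold and a number $h_\infty$. There are $c>0$ and $0<\vartheta<1$ such that $|h-h_\infty|^{1-\vartheta}\le c\|\operatorname{grad}h\|$ at all points of $\mathcal K$ where $|h-h_\infty|$ is sufficiently small.*

**Lemma 5.** *Assume (10) and $\|C\|_F\le3$. Then $g,\chi\le bt_0$. A gradient step decreases $F_C$ by at least $g^2/(2b)$ and moves $D$ by at most $2g/b$ in Frobenius norm. A curvature step decreases $F_C$ by at least $\chi^3/(3b^2)$ and moves $D$ by at most $2\chi/b$.*

*Proof.* Let $V$ be a unit tangent matrix. The columns

$$d_i(z)=\frac{d_i+zv_i}{\sqrt{1+z^2\|v_i\|^2}}$$

extend $\mathcal R_D(zV)$ analytically to complex $|z|\le2t_0$. On this disc, $\|d_i(z)-d_i\|\le2|z|\|v_i\|$. Extend the inner products bilinearly. Each $x_{ij}$ then changes by at most $5|z|/\mu\le1/(2P)$.

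The constant array $1/2$ has $\Phi\le1$. Since $\Phi^{1/P}$ is a monotone norm,

$$|\Phi(D(z))|\le\big(\Phi(D)^{1/P}+1/P\big)^P\le e\,(1+\Phi(D)).$$

The extended data term has modulus at most $\frac12(1+3\|D(z)\|_F)^2\le12.5m$, and $\alpha/P\le1/2$. Thus $\varphi(z)=F_C(D(z))$ is bounded by $14m(1+\Phi(D))$ on the disc.

Cauchy's estimates give $|\varphi^{(j)}(z)|\le bt_0\le b$ for $|z|\le t_0$ and $j=1,2,3$. In particular, the step lengths $g/b$ and $\chi/b$ are at most $t_0$. Taylor's theorem gives the stated decreases. ∎

**Lemma 6.** *Assume (10). If $C\in\mathcal C$ and $H(C,D)\le1$, then $\Phi(D)\le P/10$, $\|C\|_F^2\le7$ and $\mathcal E(Y,C)\le\alpha$. Moreover, (11) decreases $H$ by at least $\frac\mu2\|C^+-C\|_F^2$.*

*Proof.* The bound on $\Phi$ is immediate. Lemma 1(a) gives $\mu(D)\le P^{1/P}\mu\le\frac32\mu$. By Gershgorin's theorem, every $2k$-sparse vector $c$ satisfies

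$$\big|\|Dc\|^2-\|c\|^2\big|\le(\kappa-\mu)\|c\|^2. \tag{21}$$

Since $\|DC\|_F\le1+\sqrt2$, we get $\|C\|_F^2\le7$ and $\mathcal E(Y,C)\le1+7(1+k\mu)\le10$.

Up to a constant, the objective in (11) equals

$$H(C',D)+\tfrac12\Big[(1+\kappa)\|C'-C\|_F^2-\|D(C'-C)\|_F^2\Big]. \tag{22}$$

By (21), the bracket lies between $\mu\|C'-C\|_F^2$ and $2\kappa\|C'-C\|_F^2$. Comparing $C'=C^+$ with $C'=C$ finishes the proof. ∎

**Proof of Theorem 2.**

*Initialization.* During Step 1, we have $C=0$ and $\Phi>1$. Lemma 3 gives $\chi\ge8\Phi/m$, while $b\le2b_0\Phi$. By Lemma 5, each step multiplies $\Phi$ by at most $1-1/(m^3b_0^2)$. Homogeneity and Lemma 1(b) give $\Phi\le(2/\mu)^P$ on $\mathcal D$. Hence Step 1 ends after at most $\lceil m^3b_0^2P\ln(2/\mu)\rceil$ steps.

At that time, $H\le\frac12+10/P\le1$. By induction, Lemmas 5 and 6 apply to all later steps, and $H$ is nonincreasing. In particular, $b_0\le b\le b_1:=b_0(1+P/10)$ throughout Step 2.

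*Number of exceptional iterations.* Put $\zeta=\varepsilon/(10m)$ and $e_t=g_t+\sigma_t$. Suppose $\max(g_t,\chi_t)>\zeta$. If the algorithm takes a curvature step, then $\chi_t>\zeta$. If it takes a gradient step, then $e_t>\zeta^2$. In either case, Lemmas 5 and 6 show that iteration $t$ decreases $H$ by at least $\zeta^4/(4b_1^2)$. There are therefore at most $4b_1^2\zeta^{-4}$ such iterations. At every other iteration, Theorem 1 applies to $(C^{(t+1)},D^{(t)})$.

*Convergence.* Lemma 6 gives $\sigma_t\to0$. Every nonzero code entry has modulus at least $\sqrt{2\lambda/(1+\kappa)}$, so the support of $C^{(t)}$ is eventually constant.

Consider the product of $\mathcal D$ with the linear space of codes on this support. Replacing $\|C\|_0$ by the size of the support makes $H$ analytic on this manifold. For large $t$, the step (11) is a gradient step within the linear space. By (21), the gradient in the codes at $(C^{(t+1)},D^{(t)})$ has norm at most $2\kappa\sigma_t$. The full gradient there has norm at most $e_t$.

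Let $h_t=H(C^{(t+1)},D^{(t)})-H_\infty\ge0$, where $H_\infty$ is the limiting objective value. The iterates are bounded, so Theorem 3 applies. Put $\Delta_t=h_t^\vartheta-h_{t+1}^\vartheta$, and let $c$ denote constants independent of $t$. For large $t$, concavity gives

$$h_t-h_{t+1}\le\vartheta^{-1}h_t^{1-\vartheta}\Delta_t\le c\,e_t\Delta_t.$$

Lemma 6 then gives $\sigma_{t+1}^2\le c\,e_t\Delta_t$. Lemma 5 gives one of two further estimates:

- For a gradient step, $g_t^2\le c\,e_t\Delta_t$.
- For a curvature step, $\chi_t^3\le c\,e_t\Delta_t\le c\chi_t^2\Delta_t$. Hence $\chi_t\le c\Delta_t$ and $g_t\le\chi_t^2\le b_1\chi_t\le c\Delta_t$.

In both cases, the arithmetic–geometric mean inequality yields

$$g_t+\sigma_{t+1}\le\tfrac12(g_t+\sigma_t)+c\Delta_t.$$

The numbers $\Delta_t$ telescope, so $\sum_t(g_t+\sigma_t)<\infty$. The sum of $\chi_t$ over curvature steps is also finite. By Lemma 5, the sequence has finite length and converges. This proves (i).

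At gradient steps, $\chi_t^2\le e_t$. Thus both $g_t$ and $\chi_t$ tend to zero along the whole sequence. By continuity, $D^*$ is $0$-stable for $F_{C^*}$ and $\mathcal E(Y,C^*)\le\alpha$. Theorem 1 completes the proof of (ii).

*Optimality of the codes.* The lower bound on nonzero entries shows that $\|C^{(t)}\|_0=\|C^*\|_0$ for large $t$. Passing to the limit in the minimality of (22) gives

$$f(C^*)\le f(C')+\kappa\|C'-C^*\|_F^2\qquad\text{for every }C'\in\mathcal C.$$

By (21),

$$(1-\kappa)\|C'-C^*\|_F^2\le\|D^*(C'-C^*)\|_F^2\le4\big(f(C')+f(C^*)\big).$$

Therefore

$$f(C^*)\le\frac{1+3\kappa}{1-5\kappa}f(C')\le(1+16\kappa)f(C').$$

Since $\kappa=3k\mu$, this proves (iii). ∎
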